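# Near-Optimal Delay Compensation in Distributed Learning with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay compensation corrects a stale gradient by a Taylor expansion. For objectives with a Lipschitz Hessian that satisfy the Polyak–Łojasiewicz (PL) condition, the existing guarantee for the PC-ASGD algorithm reaches only a neighborhood of the optimum. We present **P**redicting and **C**lipping with **M**easured **C**urvature (PC-MC), which converges to the optimum without bounded gradients or a Hessian oracle. Its *predicting step* measures curvature inside a reliable cluster by wide finite differences of noisy gradients. Its *clipping step* bounds the momentum. The delay $\tau$ then multiplies only the square root of the curvature that the cluster cannot resolve. For identically distributed data, this cost grows as $\tau^{7/8}$ over an explicit range of delays. The leading noise term has linear speedup and no condition-number factor. In an explicit regime, a lower bound matches the whole running time up to the logarithm of the number of clusters.

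**Index Terms:** distributed learning; delay compensation; PL condition; stochastic gradients; lower bounds

## I. Introduction

Training data are often held at several distant sites. Machines at one site exchange messages quickly, while a message between sites may take as long as $\tau$ gradient computations. A site can compensate by predicting how the global gradient has changed since it was last measured. This requires curvature information, and the site has only noisy gradients of its own data. We ask how much of the cost of delay such a prediction can remove.

Wang et al. [1] studied this setting through PC-ASGD, which builds on the delay compensation of [2]. Their main theorem assumes $\gamma$-smooth losses, a $\xi$-Lipschitz Hessian, the PL condition with constant $\mu$, and noise variance $\sigma^2$. It also needs a second-moment bound $G_0^2$, bounded compensated gradients, and bounds on the error of a Hessian surrogate. It gives linear convergence to an error level of at least
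$$G_0^2/(2\mu\tau)+G_0\sigma/(2\mu),$$
whatever the step size. We keep the first four hypotheses, drop the others, and remove the error floor with a different algorithm.

**Related work.** Let $N$ be the number of agents and $\kappa=\gamma/\mu$. Under the PL condition [3], methods that wait for a global average need time of order $\tau\kappa\log(1/\varepsilon)+\kappa\sigma^2/(N\mu\varepsilon)$. See [4], [5] for decentralized versions and [6] for general nonconvex losses with link delays. Without Hessian regularity, both factors $\kappa$ are necessary even for one agent [7], [8]. For smoother PL functions, local acceleration is known for one agent with exact gradients [9], [10].

If local and global Hessians differ by at most $\delta$, strongly convex problems with exact gradients need about $\sqrt{\delta/\mu}\log(1/\varepsilon)$ exchanges [11]–[13]. Related second-order methods use Hessians or stochastic Hessian–vector products [14]–[17].

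The closest results that use only noisy gradients concern convex losses with identical data and a Lipschitz Hessian. For strongly convex losses, the error bound of FedAc [18] after $T$ steps contains a term of order $\xi^2\sigma^4\tau^6/(\mu^5T^8)$. The convex lower bound of Woodworth et al. [19] involves the curvature scale $(\xi\sigma)^{1/2}\tau^{-1/4}$ and leaves a gap to the upper bounds. To our knowledge, no earlier gradient method attains that scale.

**Table I.** Time to reach error $\varepsilon$, counting $\tau$ steps per global exchange.

| Method | Setting | Optimization and delay | Leading noise term |
|---|---|---|---|
| PC-ASGD [1] | PL, L.H., bounded gradients | error floor | error floor |
| Minibatch SGD, cf. [4], [5] | PL | $\tau\kappa\log\frac1\varepsilon$ | $\frac{\kappa\sigma^2}{N\mu\varepsilon}$ |
| Accelerated minibatch [20] | S.C. | $\tau\sqrt\kappa\log\frac1\varepsilon$ | $\frac{\sigma^2}{N\mu\varepsilon}$ |
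| Gradient sliding [13] | S.C., $\sigma=0$ | $(\sqrt\kappa+\tau\sqrt{1+\delta/\mu})\log\frac1\varepsilon$ | not covered |
| FedAc [18] | S.C., L.H., identical data, $n=1$ | includes $\tau\frac{\delta_\sigma}{\mu}(\Delta_*/\varepsilon)^{1/8}$ | $\tilde O(\frac{\sigma^2}{N\mu\varepsilon})$ |
| **PC-MC** | PL, L.H. | $(\sqrt\kappa+\tau\sqrt{\kappa_\tau})\log\frac1\varepsilon+T_0$ | $\frac{\sigma^2}{N\mu\varepsilon}$ |

S.C.: strongly convex. L.H.: Lipschitz Hessian. The reliable cluster has $n$ agents. The quantities $\delta_\sigma$, $\Delta_*$ and $\kappa_\tau\le\kappa$ are defined in (1) and (5). The term $T_0$ does not depend on $\varepsilon$.

**Contributions.** (i) We show that $n$ reliable agents can compute, in about one delay period, a Newton-type step that resolves curvature down to $\delta+(\xi\sigma)^{1/2}(n\tau)^{-1/4}$. (ii) We derive a global, dimension-free guarantee under the PL condition and a companion result for nonconvex losses. (iii) We prove a nearly matching lower bound.

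Several tools are borrowed. The outer loop follows the online-to-nonconvex conversion [21], with curvature-based hints [22] and extrapolated queries [23]. Its analysis uses a relative-error argument in the style of [24]. Finite differences of noisy gradients [25], iterate averaging [26], and validation of a run by fresh samples [27] are classical. The lower bound adapts the constructions of [12], [19], [28], [29]. Our addition is a relative-error solver built from wide probes (Lemma 1), together with an analysis in which the cluster's noise does not enter the statistical term.

## II. Formulation and Preliminaries

The agents form a connected undirected graph and seek a common model minimizing
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d.$$
Assume $f^*=\inf f>-\infty$ and write $\Phi=f-f^*$. Each agent computes one stochastic gradient per time step. Matrix norms are operator norms, and $O(\cdot)$ hides only absolute constants.

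**Definition 1.** The *reliable cluster* $\mathcal R$ consists of one agent, the *leader*, and the agents that exchange messages with it in one step. Put $n=|\mathcal R|\ge1$ and $h=\frac1n\sum_{i\in\mathcal R}f_i$.

**Definition 2.** The *delay* is an integer $\tau\ge1$ such that every agent has a path to the leader of total delay at most $\tau$.

On a complete graph, $\tau$ is the link delay of [1]. In general it is at most the link delay times the diameter.

**Assumption 1.** Each $f_i$ has a $\gamma$-Lipschitz gradient and a $\xi$-Lipschitz Hessian, with $\xi>0$.

**Assumption 2.** Given the past, the stochastic gradients of a time step are independent across agents, unbiased, and have variance at most $\sigma^2$.

Two curvature scales govern our results:
$$\delta\ge\sup_x\|\nabla^2f(x)-\nabla^2h(x)\|,\qquad \delta_\sigma=\Big(\frac{\xi\sigma}{\sqrt{n\tau}}\Big)^{1/2}.\tag{1}$$
The first imposes no extra hypothesis, because $\delta=2\gamma(1-n/N)$ is always valid. If all agents sample from one distribution, we may take $\delta=0$.

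The leader can request two kinds of unbiased estimates.

- A *local estimate* of $\nabla h(x)$ averages one sample from each agent in $\mathcal R$. It takes $O(1)$ steps and has variance at most $\sigma^2/n$.
- A *global estimate* of $\nabla f(x)$ with batch $b$ averages $b$ samples from every agent along a shortest-path tree. It takes $O(b+\tau)$ steps and has variance at most $\sigma^2/(Nb)$.

Each message carries one vector.

## III. PC-MC

### A. Algorithm Design

One run takes a starting point $x_0$, a bound $\Delta\ge\Phi(x_0)$, and a gradient scale $g>0$. Its parameters are
$$\begin{gathered}
\lambda=\sqrt{\xi g}+\frac{g^2}{\Delta},\qquad a=10^4\Big(\lambda+\min\{\gamma,\ \delta+\delta_\sigma+(4\xi^2\Delta)^{1/3}\}\Big),\\
\rho=\frac a{10^4\xi},\qquad K=\max\{\tau,\lceil60\sqrt{1+\gamma/a}\,\rceil\},\qquad\eta=\frac{1800}{aK^2},\\
R=\lceil\sqrt{a/\lambda}\,\rceil,\quad D=\frac g{\lambda R},\quad M=\Big\lceil\frac{\lambda\Delta}{g^2}\Big\rceil,\quad b=\max\Big\{1,\Big\lceil\frac{\sigma^2}{NRg^2}\Big\rceil\Big\}.
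\end{gathered}\tag{2}$$
The run is in *direct mode* if the minimum in the definition of $a$ equals $\gamma$, and in *measured mode* otherwise.

Suppose the leader holds a global estimate $v$ taken at $z$. It predicts the gradient at $z+u/2$ by $v+\frac12\hat H(u)$, where $\hat H(0)=0$ and
$$\hat H(u)=\frac{\|u\|}\rho\Big[\widehat{\nabla h}\Big(z+\rho\frac u{\|u\|}\Big)-\widehat{\nabla h}(z)\Big]\tag{3}$$
uses two fresh local estimates. The probe has length $\rho$ however short $u$ is, so both its bias and its noise are proportional to $\|u\|$. Starting from $u_{-1}=u_0=0$, the cluster computes
$$\begin{aligned}
u_{k+1}&=2u_k-u_{k-1}-\eta\big(v+\tfrac12\hat H(u_k)+au_k\big),\quad 0\le k<K,\\
s&=\frac2{K(K+1)}\sum_{k=0}^{K-1}(K-k)u_k.
\end{aligned}\tag{4}$$

**Algorithm 1: PC-MC$(x_0,\Delta,g)$.** Divide the rounds $t=0,\dots,MR-1$ into $M$ consecutive blocks of length $R$. In round $t$:

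1. If a block begins, set $p_t=0$.
2. Obtain a global estimate $v_t$, with batch $b$, at $z_t=x_t+p_t/2$.
3. *Predicting step.* In direct mode, set $s_t=-v_t/a$. In measured mode, compute $s_t$ by (4) from $(z_t,v_t)$, and abort with output $x_0$ if $\|s_t\|>\rho$.
4. Set $x_{t+1}=x_t+p_t+s_t$. Obtain a global estimate $\hat G_t$, with batch $b$, at $y_t=(x_t+x_{t+1})/2$.
5. *Clipping step.* Let $p_{t+1}$ be the projection of $p_t-\hat G_t/a$ onto $\{p:\|p\|\le D\}$.

Output the average of $y_t$ over one uniformly random block.

**Algorithm 2: restarted PC-MC$(x_0,\Delta,\varepsilon)$.** Put $J=\lceil\log_4(2\Delta/\varepsilon)\rceil$, $\Delta_j=4^{-j}\Delta$, $g_j=\sqrt{2\mu\Delta_j}$ and $\hat x=x_0$. At level $j=0,\dots,J-1$, let $\ell=J-j$ and make at most $4\ell$ tries:

1. Compute $y=\text{PC-MC}(\hat x,\Delta_j,g_{j+1}/400)$.
2. Obtain five global estimates at $y$, each with batch $\max\{1,\lceil200\cdot2^\ell\sigma^2/(Ng_{j+1}^2)\rceil\}$.
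3. If at least three have norm at most $g_{j+1}/2$, set $\hat x=y$ and go to the next level.

Stop after the last level, or when a level exhausts its tries. Broadcast $\hat x$.

## IV. Convergence Analysis

We first bound the prediction error and then treat PL and nonconvex objectives. All proofs are in the Appendix.

**Lemma 1 (Prediction).** Let Assumptions 1 and 2 hold, in measured mode. Fix $z$ and $v$, and suppose $A=aI+\frac12\nabla^2f(z)$ is positive definite. Then the output of (4) satisfies
$$\mathbb E\|v+As\|^2\le(a/100)^2\,\|A^{-1}v\|^2.$$

*Remark 1.* The bound has no additive noise term. Over $\tau$ steps, a probe of length $\rho$ has curvature error of order $\delta+\xi\rho+\sigma/(\rho\sqrt{n\tau})$. Balancing the last two terms gives $\delta_\sigma$.

The PL condition is $\|\nabla f(x)\|^2\ge2\mu\Phi(x)$ for all $x$, with $0<\mu\le\gamma$. Define
$$\kappa_\tau=\min\Big\{\kappa,\ 1+\frac{\delta+\delta_\sigma}\mu\Big\},\qquad\Delta_*=\frac{\mu^3}{\xi^2}.\tag{5}$$

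**Theorem 1.** Let Assumptions 1 and 2 and the PL condition hold. Let $\Phi(x_0)\le\Delta$ and $0<\varepsilon\le\Delta/2$. Algorithm 2 leaves all agents with the same point $\hat x$, and $\mathbb E\,\Phi(\hat x)\le\varepsilon$. Its expected number of time steps is
$$O\Big((\sqrt\kappa+\tau\sqrt{\kappa_\tau})\log\frac\Delta\varepsilon+\frac{\sigma^2}{N\mu\varepsilon}\Big[1+\Big(\frac\varepsilon{\Delta_*}\Big)^{1/4}\Big]+T_0\Big),\tag{6}$$
where
$$T_0=(\sqrt\kappa+\tau\sqrt{\kappa_\tau})(\Delta/\Delta_*)^{1/8}+\tau(\Delta/\Delta_*)^{7/24}.$$

The starting point is arbitrary, the local losses may be nonconvex and heterogeneous, and the minimizers need not be isolated. When $\Delta\le\Delta_*$, the bracket is at most 2 and $T_0$ is absorbed by the first term.

We impose the PL condition on the objective of the common model. If the condition in [1] is instead read as a condition on $\sum_if_i(x^i)$ with separate variables, then every $f_i$ is PL. Theorem 1 then applies to each agent alone, with $N=n=\tau=1$.

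The next result needs no PL condition and is the main step toward Theorem 1.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\Phi(x_0)\le\Delta$. With probability at least $4/5$, the output $y$ of Algorithm 1 satisfies $\|\nabla f(y)\|\le100g$. From any starting point, the run takes
$$O\Big(\frac\Delta{g^2}\Big[\sqrt\lambda\,\big(\sqrt\gamma+\tau\sqrt a\big)+\frac{\lambda\sigma^2}{Ng^2}\Big]\Big)\tag{7}$$
time steps.

*Remark 2.* In direct mode, (7) is essentially a minibatch version of the rate in [23]. The new case is measured mode, where the delay multiplies $\sqrt a$ and $a$ can be far below $\gamma$.

For the lower bound, divide the agents into $N/n\ge2$ clusters of size $n$. A gradient computed at step $t$ can be used in its own cluster from step $t+1$, and elsewhere from step $t+\tau$. Message sizes are unrestricted.

A possibly randomized method started at $0$ is *zero-respecting* if its queries and output use only coordinates that are nonzero in some available gradient. This class contains PC-MC, PC-ASGD, FedAc and minibatch methods.

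**Theorem 3.** On this network, let $\kappa_\tau\ge29$ and $64\varepsilon\le\Delta\le\Delta_*$. Suppose a zero-respecting method has expected error at most $\varepsilon$ and expected time at most $T$ on every instance of Theorem 1 with these parameters, in every dimension. Then, for an absolute constant $c>0$,
$$T+\tau\ge c\Big[\Big(\sqrt\kappa+\frac{\tau\sqrt{\kappa_\tau}}{\log(N/n)}\Big)\log\frac\Delta\varepsilon+\frac{\sigma^2}{N\mu\varepsilon}\Big].$$
This holds even if every $f_i$ is $\mu$-strongly convex.

*Remark 3.* In this regime, (6) is optimal up to a factor $O(\log(N/n))$ and one additive delay. For $\Delta>\Delta_*$, Theorem 3 applies with $\Delta_*$ in place of $\Delta$. We do not claim that $T_0$ or the bracket in (6) is optimal.

## V. Illustrations

The following comparisons are consequences of the theorems. We report no experiments.

### A. Impact of the Delay

Let $\delta=0$ and $\mu\le\delta_\sigma\le\gamma$. The delay term in (6) then has order
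$$\tau^{7/8}\,\frac{(\xi\sigma)^{1/4}}{n^{1/8}\sqrt\mu}\,\log\frac\Delta\varepsilon.$$
Theorem 3 shows that the exponent $7/8$ is the correct one.

### B. Impact of the Network Size

The total size $N$ determines the statistical error, while the cluster size $n$ determines the quality of the prediction. For arbitrary data,
$$\kappa_\tau\le1+2\kappa(1-n/N)+\delta_\sigma/\mu.$$
A large reliable cluster therefore helps even when the data are dissimilar.

### C. Time Cost Comparison

For a large integer $q$, take $\mu=\xi=\Delta=n=1$, identical data, $\varepsilon=1/64$, $\tau=q$, $\gamma=q^2$, $\sigma^2=q^5$ and $N=q^4$. Then $\delta_\sigma=q$. PC-MC takes $O(q^{3/2})$ steps, and the lower bound is $\Omega(q^{3/2}/\log q)$.

The guarantees for accelerated minibatch SGD and FedAc are of order at least $q^2$, even under strong convexity. Minibatch SGD gives $q^3$, and an agent that discards all delayed information needs order $q^5$.

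## VI. Conclusion

Under the PL condition and a Lipschitz Hessian, delay compensation can converge exactly, with acceleration and linear speedup. The cost of delay is set by $\delta+\delta_\sigma$, the curvature that the reliable agents cannot measure during one delay period. PC-MC uses a leader and known problem constants. Removing these requirements, closing the logarithmic gap, and finding the optimal start-up time remain open.

## References

[1] H. Wang, Z. Jiang, C. Liu, S. Sarkar, D. Jiang, Y. M. Lee, "Asynchronous training schemes in distributed learning with time delay," arXiv:2208.13154, 2022.

[2] S. Zheng et al., "Asynchronous stochastic gradient descent with delay compensation," ICML, 2017.

[3] H. Karimi, J. Nutini, M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," ECML PKDD, 2016.

[4] K. Yuan et al., "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," NeurIPS, 2022.

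[5] Y. Bai, Y. Liu, L. Luo, "On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition," arXiv:2402.02569, 2024.

[6] A. Tyurin, P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[7] P. Yue, C. Fang, Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," COLT, 2023.

[8] W. Ou, X. Wang, "Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives," arXiv:2609.03990, 2026.

[9] S. Kassing, S. Weissmann, "Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality," arXiv:2410.16849, 2024.

[10] Z. Feng, H. Yuan, "Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality," arXiv:2603.21516, 2026.

[11] O. Shamir, N. Srebro, T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," ICML, 2014.

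[12] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[13] D. Kovalev et al., "Optimal gradient sliding and its application to distributed optimization under similarity," NeurIPS, 2022.

[14] A. Agafonov et al., "An accelerated second-order method for distributed stochastic optimization," arXiv:2103.14392, 2021.

[15] Y. A. Sokolov et al., "Application of optimal inexact second-order acceleration to distributed stochastic optimization under statistical similarity," arXiv:2609.21878, 2026.

[16] B. Bullins, K. K. Patel, O. Shamir, N. Srebro, B. Woodworth, "A stochastic Newton algorithm for distributed convex optimization," NeurIPS, 2021.

[17] D. Adil, B. Bullins, A. Sidford, C. Zhang, "Balancing gradient and Hessian queries in non-convex optimization," 2025.

[18] H. Yuan, T. Ma, "Federated accelerated stochastic gradient descent," NeurIPS, 2020.

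[19] B. Woodworth, B. Bullins, O. Shamir, N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," COLT, 2021.

[20] S. Ghadimi, G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II," SIAM J. Optim., 2013.

[21] A. Cutkosky, H. Mehta, F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," ICML, 2023.

[22] R. Jiang, A. Mokhtari, F. Patitucci, "Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods," STOC, 2025.

[23] F. Patitucci, R. Jiang, A. Mokhtari, "Improving online-to-nonconvex conversion for smooth optimization via double optimism," 2025.

[24] M. Solodov, B. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," Set-Valued Anal., 1999.

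[25] J. Spall, "Adaptive stochastic approximation by the simultaneous perturbation method," IEEE Trans. Autom. Control, 2000.

[26] B. Polyak, A. Juditsky, "Acceleration of stochastic approximation by averaging," SIAM J. Control Optim., 1992.

[27] S. Ghadimi, G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," SIAM J. Optim., 2013.

[28] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[29] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

## Appendix A. Additional Analysis

**Taylor estimates.** For a displacement $u$, Assumption 1 bounds the error of the linear expansion of a gradient by $\xi\|u\|^2/2$. It bounds the error of the quadratic expansion of a function by $\xi\|u\|^3/6$. Expanding about the midpoint gives
$$|f(x+u)-f(x)-\langle\nabla f(x+u/2),u\rangle|\le\min\{\xi\|u\|^3/24,\ \gamma\|u\|^2/4\}.\tag{8}$$

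**Relations between the parameters.** Put
$$\omega=10^{-4}a=\xi\rho,\qquad r=RD=g/\lambda,\qquad\zeta^2=\frac{\sigma^2}{Nb},\qquad\Theta=\frac{a\rho^2}{200}.$$
From (2) we have $100\le\sqrt{a/\lambda}\le R\le1.01\sqrt{a/\lambda}$, $\xi r\le\lambda$ and $gr\le\Delta$. Consequently,
$$D\le\frac\rho{100},\quad\xi rR\le\frac a4,\quad\xi r^2\le g,\quad\zeta^2\le Rg^2,\quad\Delta\le Mgr\le2\Delta.\tag{9}$$
In direct mode, $\gamma\le\omega$. In measured mode, $\max\{\delta,\delta_\sigma\}\le\omega$ and $\Theta=a^3/(2\cdot10^{10}\xi^2)\ge200\Delta$.

For a random vector, write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

## Appendix B. Additional Proof

### Proof of Lemma 1

Let $e_k=\frac12(\hat H(u_k)-\nabla^2f(z)u_k)$. Given the past, its mean has norm at most $\frac12(\delta+\xi\rho/2)\|u_k\|\le\omega\|u_k\|$. Its conditional variance is at most
$$\frac{\sigma^2}{n\rho^2}\|u_k\|^2=\frac{\tau\delta_\sigma^4}{\omega^2}\|u_k\|^2\le K\omega^2\|u_k\|^2.$$
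Let $S=\max_{k\le K}\|u_k\|_2$, which is finite by induction. Split each $e_k$ into its conditional mean and a martingale difference. For deterministic matrices with $\|C_k\|\le K$, this gives
$$\Big\|\sum_{k<K}C_ke_k\Big\|_2\le K^2\omega S+\big(K\cdot K^2\cdot K\omega^2S^2\big)^{1/2}=2K^2\omega S.\tag{10}$$

Put $u^*=-A^{-1}v$ and $d_k=u_k-u^*$. Then
$$d_{k+1}=(2I-\eta A)d_k-d_{k-1}-\eta e_k,\qquad d_{-1}=d_0=-u^*.$$
Since $0\prec\eta A\preceq I/2$, each eigenvalue of $2I-\eta A$ equals $2\cos\vartheta$ for some $\vartheta\in(0,\pi/3)$. On the corresponding eigenspace,
$$d_k=\frac{\cos((k+\frac12)\vartheta)}{\cos(\vartheta/2)}d_0-\eta\sum_{j<k}\frac{\sin((k-j)\vartheta)}{\sin\vartheta}e_j.$$
The first coefficient has modulus at most 2, and those in the sum have modulus at most $K$. By (10),
$$S\le3\|u^*\|+2\eta K^2\omega S=3\|u^*\|+0.36S,$$
so $S\le5\|u^*\|$.

Summing (4) twice gives $u_K=-\eta\sum_{k<K}(K-k)(v+Au_k+e_k)$. Therefore
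$$v+As=-\frac2{K(K+1)}\Big(\frac{u_K}\eta+\sum_{k<K}(K-k)e_k\Big).$$
Using (10) again, $\|v+As\|_2\le(a/900+4\omega)S\le a\|u^*\|/100$. ∎

The next lemma shows that Lemma 1 applies throughout a sublevel set.

**Lemma 2.** Let $\Phi(x)\le\Theta$, $\|p\|\le D$, $z=x+p/2$ and $A=aI+\frac12\nabla^2f(z)$. Then $A\succeq aI/2$ and $\|A^{-1}\nabla f(z)\|\le\rho/2$.

*Proof.* Write $H=\nabla^2f(z)$. For a unit vector $w$,
$$-2\Theta\le f(x+\rho w)+f(x-\rho w)-2f(x)\le\rho^2w^\top\nabla^2f(x)w+\xi\rho^3/3.$$
Also $\|H-\nabla^2f(x)\|\le\xi D/2$. Hence $H\succeq-(a/100+\omega)I$, which proves the first claim.

Let $u=A^{-1}\nabla f(x)$. Suppose $\|u\|>\rho/4$, and put $t=\rho/(4\|u\|)<1$. Using $H/2=A-aI$,
$$f(x-tu)-f(x)\le-(t-t^2)\langle Au,u\rangle-\Big(a-\frac{\xi D}4-\frac{\xi\rho}{24}\Big)t^2\|u\|^2\le-\frac{a\rho^2}{32}.$$
This contradicts $\Phi(x)\le\Theta$, so $\|u\|\le\rho/4$.

Finally, $\|\nabla f(z)-\nabla f(x)-Hp/2\|\le\xi D^2/8$ and $\|A^{-1}H/2\|=\|I-aA^{-1}\|\le1$. Thus
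$$\|A^{-1}\nabla f(z)\|\le\rho/4+D+\xi D^2/(4a)\le\rho/2.\qquad∎$$

**Lemma 3.** Consider a round that starts from $(x,p)$ with $\|p\|\le D$. In measured mode, assume $\Phi(x)\le\Theta$. Let $\chi$ indicate that the round does not abort. Put $G=\nabla f(x+(p+s)/2)$ and
$$X=\chi\Big[f(x+p+s)-f(x)-\langle G,p\rangle+\frac{\|G\|^2}{2a}+\frac a4\|s\|^2\Big]+(1-\chi)\Theta.$$
Given the history before the round, $\mathbb EX\le4\zeta^2/a+\xi D^3$.

*Proof.* Define $e=\nabla f(z)+As$ in measured mode and $e=\nabla f(z)-v$ in direct mode. When $\chi=1$, we have
$$\|G+as\|\le\|e\|+\omega\|s\|,\qquad f(x+p+s)-f(x)\le\langle G,p+s\rangle+\xi D^3+\omega\|s\|^2.\tag{11}$$
In measured mode, these follow from the expansion of $\nabla f$ at $z$, the cubic bound in (8), and $\xi\|s\|\le\omega$. In direct mode, the first follows from $\gamma\le\omega$. For the second, use the cubic bound in (8) if $\|s\|\le D$ and the quadratic bound otherwise.

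Combine (11) with the identity
$$\langle G,s\rangle+\frac{\|G\|^2}{2a}=\frac{\|G+as\|^2-a^2\|s\|^2}{2a}.$$
On $\{\chi=1\}$ this gives
$$X\le\frac{\|e\|^2}a+\xi D^3-\frac a5\chi\|s\|^2.\tag{12}$$
In direct mode, $\chi=1$ and $\mathbb E\|e\|^2\le\zeta^2$, so the lemma follows.

In measured mode, put $s^\circ=-A^{-1}\nabla f(z)$. Lemma 2 gives $\|s^\circ\|\le\rho/2$ and $\|s-s^\circ\|\le2\|e\|/a$. If $\chi=0$, then $\|s-s^\circ\|\ge\rho/2$, so $\|e\|^2/a\ge a\rho^2/16\ge\Theta$. Thus (12) also holds when $\chi=0$. For both values of $\chi$,
$$\|s^\circ\|^2\le2\chi\|s\|^2+8\|e\|^2/a^2.\tag{13}$$

Apply Lemma 1 conditionally on $v$:
$$\|e\|_2\le\zeta+\frac a{100}\|A^{-1}v\|_2\le1.02\,\zeta+\frac a{100}\|s^\circ\|.$$
Hence $\mathbb E\|e\|^2\le3\zeta^2+a^2\|s^\circ\|^2/5000$. Inserting the expectation of (13) and rearranging yields
$$\mathbb E\|e\|^2\le4\zeta^2+\frac{a^2}{2000}\mathbb E[\chi\|s\|^2].$$
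Taking expectations in (12) completes the proof. ∎

### Proof of Theorem 2

**Stopping.** In measured mode, let $I_t$ indicate that no earlier round aborted and that $\Phi(x_0),\dots,\Phi(x_t)\le\Theta$. In direct mode, let $I_t=1$. Put $Z_t=I_t\chi_t$ and $G_t=\nabla f(y_t)$. The rounds with $Z_t=1$ form an initial segment, and $Z_t$ is determined before $\hat G_t$ is drawn.

Let $\mathcal B$ be the event that some $Z_t=0$. On $\mathcal B$, the segment ends either with an abort or at a point with $\Phi>\Theta$. Telescoping therefore gives
$$\sum_tZ_t\big(f(x_{t+1})-f(x_t)\big)+\Theta\sum_tI_t(1-\chi_t)\ge-\Delta+\Theta\mathbf 1_{\mathcal B}.\tag{14}$$

**The clipping step.** For $\|u\|\le D$, nonexpansiveness of the projection gives
$$\langle\hat G_t,p_t-u\rangle\le\frac a2\big(\|p_t-u\|^2-\|p_{t+1}-u\|^2\big)+\frac{\|\hat G_t\|^2}{2a},$$
where $p_{t+1}$ is taken before any reset. Sum over the rounds of a block $Q$ with $Z_t=1$, and choose $u$ of length $D$ opposite to $\sum_QZ_t\hat G_t$. The vectors $Z_t(\hat G_t-G_t)$ are martingale differences with variance at most $\zeta^2$. Hence
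$$\mathbb E\sum_QZ_t\Big(\langle G_t,p_t\rangle-\frac{\|G_t\|^2}{2a}\Big)\le-D\,\mathbb E\Big\|\sum_QZ_tG_t\Big\|+\frac{aD^2}2+D\zeta\sqrt R+\frac{R\zeta^2}{2a}.\tag{15}$$

Multiply the bound of Lemma 3 by $I_t$, sum over $t$, and use (14) and (15):
$$\Theta\,\mathbb P(\mathcal B)+\sum_Q\mathbb E\Big[D\Big\|\sum_QZ_tG_t\Big\|+\frac a4\sum_QZ_t\|s_t\|^2\Big]\le\Delta+MV.\tag{16}$$
Here, by (9),
$$V=\frac{aD^2}2+D\zeta\sqrt R+\frac{9R\zeta^2}{2a}+R\xi D^3\le\Big(\frac12+1+5+1\Big)gr\le8gr.$$

**Averaging.** Outside $\mathcal B$, let $\bar y_Q$ be the average of the $y_t$ in block $Q$. Each of these points lies within $r+\sum_Q\|s_t\|$ of $\bar y_Q$. Expand their gradients at $\bar y_Q$. The linear terms cancel, leaving
$$\Big\|\nabla f(\bar y_Q)-\frac1R\sum_QG_t\Big\|\le\xi r^2+\xi R\sum_Q\|s_t\|^2.$$
Multiplying by $r$ and using (9),
$$r\|\nabla f(\bar y_Q)\|\le D\Big\|\sum_QG_t\Big\|+\frac a4\sum_Q\|s_t\|^2+gr.$$
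Together with (16), this gives
$$\Theta\,\mathbb P(\mathcal B)+Mr\,\mathbb E\big[\mathbf 1_{\mathcal B^c}\|\nabla f(y)\|\big]\le10Mgr\le20\Delta.$$
In measured mode $\Theta\ge200\Delta$, so $\mathbb P(\mathcal B)\le1/10$. In direct mode $\mathcal B$ is empty. Markov's inequality bounds the probability of $\mathcal B^c\cap\{\|\nabla f(y)\|>100g\}$ by $1/10$. This proves the first claim.

**Time.** A round takes $O(\tau+b+K)=O\big(\tau+\sqrt{\gamma/a}+\sigma^2/(NRg^2)\big)$ steps. Multiplying by $MR$, with $M\le2\lambda\Delta/g^2$, gives (7). ∎

### Proof of Theorem 1

**The test.** At level $j$, each test estimate has variance at most $2^{-\ell}g_{j+1}^2/200$. Suppose $\|\nabla f(y)\|\le g_{j+1}/4$. By Chebyshev's inequality, an estimate has norm above $g_{j+1}/2$ with probability at most $1/25$. So $y$ is rejected with probability at most $10/25^3$. By Theorem 2, a try that starts with $\Phi(\hat x)\le\Delta_j$ is therefore accepted with probability at least $1/2$.

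Call an acceptance *false* if $Y:=\|\nabla f(y)\|>g_{j+1}$. It requires three estimates to err by at least $Y/2$. Given such a $y$, its probability is at most
$$10\Big(\frac{2^{-\ell}g_{j+1}^2}{50Y^2}\Big)^3\le10^{-4}\,8^{-\ell}\,\frac{g_{j+1}^2}{Y^2}.\tag{17}$$
Any other acceptance gives $\Phi(y)\le\Delta_{j+1}$ by the PL condition.

**Error.** Suppose first that no acceptance is false. Then either all levels finish and $\Phi(\hat x)\le\Delta_J$, or some level $j$ exhausts its tries from a point with $\Phi\le\Delta_j=4^\ell\Delta_J$. For each $j$, the latter event has probability at most $2^{-4\ell}$.

Suppose next that some acceptance is false. The thresholds $g_j$ decrease, so $\|\nabla f(\hat x)\|$ is at most the largest falsely accepted $Y$. Hence $\Phi(\hat x)\le\sum Y^2/(2\mu)$, where the sum runs over false acceptances. Using (17) for each of at most $4\ell$ tries per level,
$$\mathbb E\,\Phi(\hat x)\le\Delta_J\Big(1+\sum_{\ell\ge1}4^{-\ell}+10^{-4}\sum_{\ell\ge1}\ell\,2^{-\ell}\Big)\le2\Delta_J\le\varepsilon.$$

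**Time.** A level starts with $\Phi(\hat x)>\Delta_j$ only after a false acceptance. By (17), its expected number of tries is at most
$$2+4\ell\sum_{m>\ell}4m\cdot10^{-4}\,8^{-m}\le3.$$

Put $k_j=\Delta_j/\Delta_*$. At level $j$, the quantity $g^2$ is a constant multiple of $\mu\Delta_j$, and
$$\lambda=O\big(\mu(1+k_j^{1/4})\big),\qquad a=O\big(\mu(\kappa_\tau+k_j^{1/3})\big).$$
By (7) and $\Delta_J>\varepsilon/8$, one try, including its test, takes
$$O\Big((1+k_j^{1/8})\big(\sqrt\kappa+\tau\sqrt{\kappa_\tau}+\tau k_j^{1/6}\big)+\frac{(1+k_j^{1/4})\sigma^2}{N\mu\Delta_j}+\frac{2^{-\ell}\sigma^2}{N\mu\varepsilon}\Big)$$
steps. Sum over $j<J=O(\log(\Delta/\varepsilon))$. Every term other than $\sqrt\kappa+\tau\sqrt{\kappa_\tau}$ forms a geometric series. Using $k_0^{1/6}\le1+k_0^{7/24}$ gives (6). ∎

### Proof of Theorem 3

Symbols introduced in this proof are local to it, and $x_k$ denotes a coordinate.

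**A chain with bounded forces.** Fix $\alpha\in[\mu,\gamma/14]$ and put $w=18\alpha/\xi$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(t)=\alpha\min\{1,(2-|t|/w)_+\}.$$
Then $\psi$ is convex and equals $\alpha t^2/2$ on $[-w,w]$. Moreover, $|\psi'|\le36\alpha^2/\xi$, and $\psi''$ is $(\xi/18)$-Lipschitz.

Let $\theta\in(0,1)$ solve $\mu\theta=\alpha(1-\theta)^2$, and let $\beta=\sqrt{2\Delta(1-\theta)/\mu}$. Set
$$f(x)=\frac\mu2\|x\|^2-\frac{\mu\beta}{1-\theta}x_1+\frac{\alpha(1-\theta)}2x_d^2+\sum_{k=2}^d\psi(x_k-x_{k-1}).$$
Each local loss below has this form, with the link terms $\psi$ multiplied by weights in $[0,3]$. The Laplacian of a path has norm at most 4. So each local loss is $\mu$-strongly convex and $14\alpha$-smooth, and its Hessian is Lipschitz with constant $12\sqrt2\,\xi/18\le\xi$.

Let $x_k^*=\beta\theta^{k-1}$. Its consecutive differences lie in $[-w,w]$, because
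$$\beta^2(1-\theta)^2=2\Delta\theta(1-\theta)/\alpha\le\Delta_*/\alpha\le w^2.$$
Substitution now gives $\nabla f(x^*)=0$ and $\Phi(0)=\mu\beta^2/(2(1-\theta))=\Delta$.

Suppose $x$ is supported on the first $m$ coordinates, and $d$ is so large that $\theta^{2(d-m)}\le1/2$. Strong convexity gives
$$\Phi(x)\ge\frac\mu2\sum_{k>m}(x_k^*)^2\ge\frac\Delta4\theta^{2m}\ge\frac\Delta4e^{-2m\sqrt{\mu/\alpha}}.\tag{18}$$
The last step uses $\log(1/\theta)\le(1-\theta)/\sqrt\theta=\sqrt{\mu/\alpha}$.

**Required progress.** Put $t=\lceil4T\rceil$. Let $P\ge1$ be the largest coordinate index appearing in any gradient during the first $t$ steps. Suppose $\mathbb EP\le\Pi$, where $\Pi$ does not depend on $d$, and take $d$ large.

By Markov's inequality, with probability at least $1/2$ the method stops within $t$ steps and $P\le4\Pi$. Then (18) gives $\varepsilon\ge(\Delta/8)e^{-8\Pi\sqrt{\mu/\alpha}}$. Since $\Delta/\varepsilon\ge64$,
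$$\Pi\ge\frac1{16}\sqrt{\frac\alpha\mu}\,\log\frac\Delta\varepsilon.\tag{19}$$
A query supported on the first $k\ge1$ coordinates has a gradient supported on the first $k+1$. The new coordinate comes only from the link between $k$ and $k+1$. We use this to bound $\Pi$ on three instances.

**Computation.** Take $\alpha=\gamma/14$, $f_i=f$ and exact gradients. Then $\Pi=1+t$ is valid, and (19) gives $T+\tau=\Omega(\sqrt\kappa\log(\Delta/\varepsilon))$.

**Delay.** Take $\alpha=\min\{\gamma,\max(\delta,\delta_\sigma)\}/14$. Since $\kappa_\tau\ge29$, we have $\alpha\ge\mu$ and $\alpha\ge\mu\kappa_\tau/42$. Divide time into windows of $\tau$ steps. During a window, a cluster cannot use gradients computed elsewhere in that window.

*Case $\delta\ge\delta_\sigma$.* Split the clusters into two groups of nearly equal size. Give the even links to one group and the odd links to the other, with weights chosen so that the average is $f$. These weights are at most 3, and $\|\nabla^2f-\nabla^2h\|\le12\alpha\le\delta$. Use exact gradients. No cluster holds two consecutive links, so the largest known index grows by at most one per window. Thus $\Pi=1+\lceil t/\tau\rceil$ is valid.

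*Case $\delta<\delta_\sigma$.* Give every agent $f$. For a query $x$, let $k$ be its last nonzero index, with $k=1$ if $x=0$. The oracle multiplies coordinate $k+1$ of the gradient, if it exists, by $n\tau B$. Here $B$ is a Bernoulli variable with mean $1/(n\tau)$, drawn independently for each agent and step. This oracle is unbiased, and its variance is at most
$$n\tau(36\alpha^2/\xi)^2\le\sigma^2,$$
because $\alpha\le\delta_\sigma/6$.

In one window, a cluster advances beyond the previously known indices by at most its number $U$ of successes. This number is binomial with mean 1, so $\mathbb Ee^U\le e^{e-1}$. By Jensen's inequality, the expected maximum of $U$ over the $N/n$ clusters is at most $2+\log(N/n)$. Thus $\Pi=1+\lceil t/\tau\rceil(2+\log(N/n))$ is valid.

In both cases, (19) yields
$$T+\tau=\Omega\Big(\frac{\tau\sqrt{\kappa_\tau}}{\log(N/n)}\log\frac\Delta\varepsilon\Big).$$

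**Sampling.** In dimension one, give every agent $\mu x^2/2-\sqrt{8\mu\varepsilon}\,x$, for which $\Phi(0)=4\varepsilon\le\Delta$. At $x=0$, multiply the gradient by $B/\pi$, where $B$ is Bernoulli with mean $\pi=8\mu\varepsilon/(\sigma^2+8\mu\varepsilon)$. Elsewhere, return the exact gradient. The variance is at most $\sigma^2$.

The output is $0$ unless some draw succeeds, so a success must occur with probability at least $3/4$. That probability is at most $\pi NT$. Hence $T\ge3\sigma^2/(32N\mu\varepsilon)$.

The largest of the computation, delay and sampling bounds is at least one third of their sum, which proves the theorem. ∎
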